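# DeceFL on a Ring: Global Minima of Nonconvex Losses from Neighbor Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized federated learning (DeceFL) replaces the central server by averaging between neighbors. For strongly convex losses, every client reaches the global minimum at rate $O(1/t)$. For general nonconvex losses, existing guarantees for this update stop at stationary points or local minima. We show that the unmodified update can select the global minimum. Place the clients on a ring in random order, and suppose that the global objective has a unique, nondegenerate global minimizer. If one group of consecutive clients starts near it, then with high probability every client converges to it at rate $O(1/t)$. The size of the group and the learning rates do not depend on the number of clients. The other clients may start anywhere in the domain, and the local losses need not resemble each other. Without uniqueness, a large ring matches the best of several centralized training runs to any prescribed accuracy. We also prove that well-connected networks, including federated averaging, lack the first property. The main tool is a monotonicity formula: while the learning rate increases, averaging the models performs minimum-consensus on locally averaged energies, although no loss is ever evaluated.

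&nbsp;

Federated learning trains a shared model on data that stay with their owners [1]. Yuan et al. [2] removed the central client by applying decentralized gradient descent [3, 4]. They proved that their method, DeceFL, has zero performance gap on strongly convex losses when the learning rate is $\delta/(t+\Gamma)$. Their experiments suggest that it also matches centralized training on nonconvex losses, a case their theory does not cover. There the performance gap depends on which minimum the network chooses.

Little is known about this choice. Decentralized gradient methods reach stationary points [5, 6] and, under further conditions, avoid saddles [7, 8]. Disagreement between clients can favor flat minima [9]. The closest global guarantee is that of Swenson et al. [10], who inject annealing noise and prove convergence in probability from any initialization, without a rate. Consensus-based and swarm-based optimizers steer their agents using function values [11, 12]. Coupling local minimizers to improve global search was proposed by Suykens et al. [13] and supported by experiments.

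Our starting point is an idea from reaction–diffusion theory: a deep well of a potential can invade a shallow one as a traveling front. Fife and McLeod [14] proved this for scalar equations, using an energy weighted in a moving frame. Risler [15] extended their program to gradient systems. His theorem is asymptotic, and concerns generic potentials and solutions that are near stable equilibria at both ends of the line. For learning we need finite-time estimates, arbitrary surrounding models and different losses at different clients. We also need a discrete network, on which fronts can stall [16]. We obtain all of this by combining moving weights with an increasing learning rate. The way the increase pays for error terms is modeled on Struwe's monotonicity formula [17].

Here we establish four properties. 1) Global convergence: a well-initialized group of fixed size leads an arbitrarily large ring to the exact global minimizer. 2) Model selection: with no assumption on the critical points, the ring matches the best of $M$ centralized runs. 3) Non-IID data: both statements hold without similarity assumptions on the local losses. 4) Separation: the first property fails on every family of networks whose spectral gap stays bounded away from zero. To our knowledge, these are the first guarantees that plain decentralized gradient descent selects the global minimum in the presence of arbitrary spurious minima.

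## The proposed framework

### A. Problem formulation

There are $K$ clients with losses $F_k:\mathbb R^n\to\mathbb R$, and the objective is $F=\frac1K\sum_kF_k$. DeceFL iterates

$$w_k(t+1)=\sum_jW_{kj}w_j(t)-\eta_t\nabla F_k(w_k(t)).\tag{1}$$

Except in Theorem 3, the network is the ring, with $W_{kk}=\frac12$, $W_{k,k\pm1}=\frac14$ and indices modulo $K$. Initial models are attached to positions on the ring. Clients are assigned to these positions in uniformly random order, independently of the initial models.

**Assumption 1.** Each $\nabla F_k$ is $L$-Lipschitz. There is a closed ball $\mathcal X$ of diameter $R$ that contains the initial models and is mapped into itself by every map $x\mapsto x-\nabla F_k(x)/L$.

This holds, for example, for smooth Lipschitz losses with weight decay. Replacing $F_k(x)$ by $F_k(Rx)/(LR^2)$, **we take $L=R=1$ throughout.** The next assumption concerns only the global objective.

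**Assumption 2.** There are $w^*\in\mathcal X$ and $\mu\in(0,\frac12]$ such that $F(x)\ge F(w^*)+\frac\mu2\|x-w^*\|^2$ on $\mathcal X$, and $F$ is $\mu$-strongly convex on the ball $\|x-w^*\|\le\mu$.

Under Assumption 1, this holds for some $\mu$ whenever $F$ is $C^2$ and has a unique minimizer on $\mathcal X$, with positive definite Hessian. Any number of other local minima, saddles and plateaus is allowed.

### B. The proposed learning-rate schedule

Fix $\varepsilon\in(0,\frac12]$, integers $\tau\ge1$ and $N\ge2$, and a positive multiple $\sigma$ of $\tau$. Put

$$A=\Big\lceil\ln\frac{N+1}{\varepsilon}\Big\rceil\ge2,\qquad h=\frac{\tau^2}{\sigma^2}.$$

A *cycle at scale $\sigma$* has two phases.

1. *Descent:* $\sigma^2/\tau$ rounds with learning rate $h$.
2. *Warm-up:* $(4^{N+1}-1)A\sigma^2$ rounds, of which the $i$-th has learning rate

$$\hat\eta_i=\frac{5h}{\varepsilon}\Big(1+\frac{i}{A\sigma^2}\Big)^{100A}.\tag{2}$$

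Our benchmark is centralized gradient descent on $F$ with learning rate $h$. For $a\in\mathcal X$ and an integer $s\ge0$, let $a^{[s]}$ be its iterate after $s/h$ steps from $a$. Thus $s$ is the sum of the learning rates used. When there are several cycles, $a^{[s]}$ refers to the value of $h$ in the first one. Below, $C$ is a sufficiently large absolute constant.

**Theorem 1 (global convergence).** *Let Assumptions 1 and 2 hold. Choose integers $\tau\ge\max\{10^6,\mu^{-2}\}$ and $0\le s\le\tau/2$, and a multiple $\sigma\ge(ne^s\tau)^C$ of $\tau$. Run successive cycles at scales $\sigma,2\sigma,4\sigma,\ldots$, with $\varepsilon=\tau^{-4}$ and $N=2$. Put $\ell=8A\sigma+1$.*

*Let $K\ge\ell$ be arbitrary. Suppose that $\ell$ consecutive clients start within distance $\mu e^{-s}/4$ of a point $a\in\mathcal X$ with $\|a^{[s]}-w^*\|\le\mu/2$. Then, with probability at least $1-1/\sigma$,*

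$$\|w_k(t)-w^*\|\le\frac{\tau^CK^2}{t}\qquad\text{for all }k\text{ and all }t\ge1.\tag{3}$$

*The learning rates satisfy $1/(t+\Gamma)\le\eta_t\le\tau^C/(t+\Gamma)$, where $3\Gamma$ is the length of the first cycle. If all $F_k$ are equal, then $\sigma\ge\tau^C$ suffices and the conclusion is deterministic.*

*Proof:* Supplementary Information, Section S6. ∎

With $s=0$ and $a=w^*$, the required group has size polynomial in $n$ and $1/\mu$. Its fraction of the network can therefore be arbitrarily small. The schedule is a harmonic learning rate times a bounded oscillating factor. The factor $K^2$ in (3) is the order of the ring's inverse spectral gap, which also enters the strongly convex bound of [2].

Nobody needs to know which group is well initialized. Splitting the ring into disjoint groups gives the following consequence.

**Corollary 1 (random initialization).** *Use the assumptions and schedule of Theorem 1, with initial models drawn from a distribution on $\mathcal X$.*

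*(a) Suppose all clients draw independently, and a draw lies within $\mu/4$ of $w^*$ with probability $p$. Taking $s=0$, (3) fails with probability at most $1/\sigma+(1-p^\ell)^{\lfloor K/\ell\rfloor}$.*

*(b) Suppose each group of $\ell$ consecutive clients shares one independent draw $a$, and $\|a^{[s]}-w^*\|\le\mu/2$ with probability $p$. Then (3) fails with probability at most $1/\sigma+(1-p)^{\lfloor K/\ell\rfloor}$.*

*The term $1/\sigma$ is absent when all losses are equal.*

Neural networks typically have many global minimizers, and then consensus on one of them can be impossible. For instance, with identical even losses and $K$ even, the symmetry $w_{k+K/2}=-w_k$ is preserved by (1). The next theorem therefore bounds the loss, and it does not use Assumption 2.

**Theorem 2 (model selection).** *Let Assumption 1 hold. Let $M\ge2$ and $\tau\ge1$ be integers, let $\varepsilon\in(0,\frac12]$, and suppose that*

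$$K\ge(ne^\tau)^C\Big(\frac{\ln 4M}{\varepsilon}\Big)^{C\ln M}.\tag{4}$$

*Run one cycle with $N=\lceil\log_23M\rceil$, taking for $\sigma$ the largest multiple of $\tau$ with $9AM\sigma\le K$. It lasts $T\le K^2$ rounds. With probability at least $1-1/\sigma$, every point $a$ that is the common initial model of $\lfloor K/M\rfloor$ consecutive clients satisfies*

$$\frac1K\sum_kF(w_k(T))\le F(a^{[\tau]})+5\varepsilon.\tag{5}$$

*If all $F_k$ are equal, then $(ne^\tau)^C$ can be replaced by $\tau^C$ and the conclusion is deterministic.*

*Proof:* Supplementary Information, Section S5. ∎

If $M$ equal arcs start from $a_1,\ldots,a_M$, the final average loss is thus at most $\min_jF(a_j^{[\tau]})+5\varepsilon$. The loss here is the global one, which no client can evaluate. For fixed $M$, the required network size is polynomial in $1/\varepsilon$.

Both theorems rest on one mechanism. Give position $k$ the energy $F(w_k)+\|w_{k+1}-w_k\|^2/(8\eta)$, the local form of the Lyapunov function in [4]. Let $\Phi_x$ be its average over a window of width $b$ around position $x$. For equal losses and a small learning rate that grows by a factor of at least $1+25/b^2$ per round, Lemma 2 gives

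$$\Phi_x(t+b)\le\min\{\Phi_{x-1}(t),\Phi_x(t),\Phi_{x+1}(t)\}.$$

Low energy therefore spreads at a speed that does not depend on the barriers between minima.

### C. An illustrative example

Let $\mathcal X=[0,1]$ and $0<\mu\le1/32$. Give every client the loss

$$F(x)=32\mu\int_0^x\min\{y,(\tfrac14-y)_+\}\,dy.\tag{6}$$

It has a well at $w^*=0$ and equals $\mu/2$ on the plateau $x\ge\frac14$. Assumptions 1 and 2 hold.

*1) Well-connected networks.* These end on the plateau.

**Theorem 3 (separation).** *Run (1) on the loss (6) with doubly stochastic, possibly time-varying, matrices satisfying $\|W(t)-\frac1K\mathbf 1\mathbf 1^T\|\le\lambda<1$. In each of the following cases, for every $K$, all clients converge to a common point with loss $F(w^*)+\mu/2$.*

*(a) $1-\lambda\ge128\mu$, the rates $\eta_t\in[0,1]$ are arbitrary, and the initial models have mean at least $5/12$.*

*(b) The rates $\eta_t\ge0$ tend to zero, and all but a fraction $\phi$ of the clients start at $1$. Here $\phi>0$ is any number below a threshold that depends only on $\lambda$ and the schedule.*

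*Proof:* Supplementary Information, Section S7. ∎

*2) FedAvg and swarm learning.* In [2], both correspond to $W=\frac1K\mathbf 1\mathbf 1^T$. For $\mu\le1/128$, part (a) shows that they fail even when half of the clients start exactly at $w^*$ and the rest at $1$. Under independent uniform initialization, they fail with probability tending to one as $K\to\infty$.

*3) DeceFL on the ring.* Under the same uniform initialization, Corollary 1(a) shows that all clients converge to $w^*$ with probability tending to one.

*4) Summary.* Changing only the topology changes the limiting success probability from zero to one. By part (b), a spectral gap that vanishes as $K\to\infty$ is necessary for a statement like Theorem 1.

## Discussions

A small spectral gap is usually counted only as a cost. For nonconvex losses it also gives a good model time to spread before averaging destroys it, and decentralized training can then end strictly better than federated averaging. The results have several limitations.

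First, the constants are not practical. The exponent $C$ produced by our proof is in the tens of thousands, and we report no experiments. A system that can train several models and compare their global losses would select among them more cheaply. Our theorems describe what update (1) does by itself.

Second, the difficulty of global search remains in the probability that some group is well initialized. With fully independent initialization, Corollary 1(a) needs $K$ exponential in $\ell$.

Finally, we use exact gradients and a random ordering of the clients. We do not know whether a monotonically decreasing schedule suffices in Theorem 1, or whether (4) can be made jointly polynomial in $M$ and $1/\varepsilon$.

## Supplementary Information

### S1. Conventions

We unroll the ring, so that positions are indexed by $\mathbb Z$ and all data are $K$-periodic. Among the lemmas, only Lemma 3 uses periodicity. The others apply to any family $(F_k)_{k\in\mathbb Z}$ satisfying Assumption 1, with $F$ kept fixed. Since $\mathcal X$ is convex, $F$ also satisfies Assumption 1.

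Functions act on sequences entrywise. We write

$$\|y\|_\infty=\sup_k\|y_k\|,\qquad(\partial y)_k=y_{k+1}-y_k,\qquad\operatorname{osc}y=\sup_{j,k}\|y_j-y_k\|.$$

A cycle has at most $\bar T=4^{N+1}A\sigma^2$ rounds. Let $\bar\eta$ be its largest learning rate. The product

$$\Lambda=\bar\eta\bar T=5A\tau^2\varepsilon^{-1}4^{(100A+1)(N+1)}\ge10\tau^2/\varepsilon$$

does not depend on $\sigma$. **We always assume $\sigma\ge\Lambda^{19}$.** In particular, $\bar\eta\le1/(2^N\sigma)\le1/\Lambda$.

The update can be written as

$$w_k(t+1)=\tfrac12\big(w_k-2\eta_t\nabla F_k(w_k)\big)+\tfrac14(w_{k-1}+w_{k+1}),\tag{7}$$

so all models stay in $\mathcal X$. On $\mathcal X$, Assumption 1 gives $\|\nabla F_k\|\le1$ and $\|\nabla F\|\le1$. Hence $F$ varies by at most $1$ there.

The operator $W^i$ is convolution with $j\mapsto4^{-i}\binom{2i}{i+j}$. This kernel is unimodal, with maximum at most $(i+1)^{-1/2}$. Therefore

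$$\|\partial W^iy\|_\infty\le\frac{2\|y\|_\infty}{\sqrt{i+1}}.\tag{8}$$

Unrolling (1) for $i$ rounds and applying (8) to each term gives

$$\|\partial w(t+i)\|_\infty\le\frac{2\operatorname{osc}w(t)}{\sqrt{i+1}}+4\sqrt i\max_{t\le j<t+i}\eta_j.\tag{9}$$

We use Hoeffding's inequality [18] in the following form. If $S$ is a sum of $i$ numbers in $[-1,1]$, drawn independently or uniformly without replacement from a finite population, then $\Pr(S-\mathbb ES>u)\le e^{-u^2/(2i)}$ for $u>0$.

### S2. The monotonicity formula

For a probability vector $\phi$ on $\mathbb Z$ and a bounded sequence $v$, define

$$E(\phi,v,\eta)=\sum_k\phi_k\Big[F(v_k)+\frac{\|v_{k+1}-v_k\|^2}{8\eta}\Big].$$

**Lemma 1 (moving weights).** *Let $0<\gamma\le1/10$. Let $\phi,\psi$ be positive probability vectors with $\psi_k-\phi_k=J_{k-1}-J_k$, where for all $k$*

$$\psi_{k\pm1}\le(1+\gamma)\psi_k,\qquad|J_k|\le\gamma\psi_k,\qquad|\psi_k-\phi_k|\le\gamma^2\psi_k.$$

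*Let $v$ be bounded and $v^+=Wv-\eta(\nabla F(v)+r)$, where $\|r\|_\infty\le Z$ and $0<(1+20\gamma^2)\eta'\le\eta\le\gamma$. Then*

$$E(\psi,v^+,\eta)\le E(\phi,v,\eta')+3\eta Z^2.$$

*Proof:* Put $d=\partial v$, $g=\nabla F(v)$, $u=v^+-v$ and $\tilde u=u+\eta r$. The update says that

$$\eta g_k=\tfrac14(d_k-d_{k-1})-\tilde u_k.\tag{10}$$

Define $X,Y,\varrho\ge0$ by

$$X^2=\gamma^2\sum_k\psi_k\|d_k\|^2,\qquad Y^2=\sum_k\psi_k\|u_k\|^2,\qquad\varrho=\eta Z.$$

All sums below converge absolutely. Shifting a sequence by one position multiplies its $\ell^2(\psi)$ norm by at most $\sqrt{1+\gamma}<1.05$. We change the three arguments of $E$ in turn.

*Step 1: the learning rate.* Since $\phi_k\ge0.99\psi_k$,

$$\eta[E(\phi,v,\eta)-E(\phi,v,\eta')]=\tfrac18\Big(1-\frac\eta{\eta'}\Big)\sum_k\phi_k\|d_k\|^2\le-2.47X^2.\tag{11}$$

*Step 2: the weights.* Summation by parts gives

$$\sum_k(\psi_k-\phi_k)F(v_k)=\sum_kJ_k\big(F(v_{k+1})-F(v_k)\big).$$

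By smoothness, $F(v_{k+1})-F(v_k)$ differs from $\frac12\langle g_k+g_{k+1},d_k\rangle$ by at most $\frac12\|d_k\|^2$. With $c_k=\langle d_k,d_{k-1}\rangle$, identity (10) yields

$$\tfrac\eta2\langle g_k+g_{k+1},d_k\rangle=\tfrac18(c_{k+1}-c_k)-\tfrac12\langle\tilde u_k+\tilde u_{k+1},d_k\rangle.$$

A second summation by parts gives $\sum_kJ_k(c_{k+1}-c_k)=\sum_k(\psi_k-\phi_k)c_k$. Hence

$$\begin{aligned}\eta[E(\psi,v,\eta)-E(\phi,v,\eta)]\le{}&\tfrac18\sum_k(\psi_k-\phi_k)(\|d_k\|^2+c_k)+\tfrac\eta2\sum_k|J_k|\|d_k\|^2\\&-\tfrac12\sum_kJ_k\langle\tilde u_k+\tilde u_{k+1},d_k\rangle.\end{aligned}$$

By Cauchy–Schwarz, the three terms are at most $\frac{2.05}8X^2$, $\frac12X^2$ and $\frac12X(2.05Y+2\varrho)$. Thus

$$\eta[E(\psi,v,\eta)-E(\phi,v,\eta)]\le0.76X^2+1.025XY+\varrho X.\tag{12}$$

*Step 3: the models.* By smoothness, $\eta[E(\psi,v^+,\eta)-E(\psi,v,\eta)]$ is at most

$$\sum_k\psi_k\Big[\eta\langle g_k,u_k\rangle+\tfrac14\langle d_k,u_{k+1}-u_k\rangle+\tfrac\eta2\|u_k\|^2+\tfrac18\|u_{k+1}-u_k\|^2\Big].$$

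By summation by parts and (10), the first two terms sum to

$$-\sum_k\psi_k\langle\tilde u_k,u_k\rangle+\tfrac14\sum_k(\psi_{k-1}-\psi_k)\langle d_{k-1},u_k\rangle\le-Y^2+\varrho Y+\tfrac14XY.$$

Here we used $|\psi_{k-1}-\psi_k|\le\gamma\sqrt{\psi_{k-1}\psi_k}$. The last two terms sum to at most $(\frac\gamma2+\frac{2+\gamma}4)Y^2\le0.575Y^2$. So

$$\eta[E(\psi,v^+,\eta)-E(\psi,v,\eta)]\le-0.425Y^2+0.25XY+\varrho Y.\tag{13}$$

Add (11)–(13) and use $1.275XY\le1.36X^2+0.3Y^2$. The total is at most

$$-0.35X^2-0.125Y^2+\varrho(X+Y)\le3\varrho^2.$$

Dividing by $\eta$ proves the lemma. ∎

We now choose the windows. For an integer $b\ge20$, define $q\in(0,1)$ by $q^{-1/2}-q^{1/2}=1/b$. Let $P_b$ be convolution with the probability vector $\pi_j=\frac{1-q}{1+q}q^{|j|}$. We have $1/q-1=q^{-1/2}/b$ and $1\le q^{-1/2}\le1+1/b$. Hence, for integers $m\ge0$,

$$\frac1b\le\frac1q-1\le\frac{1.05}b,\qquad\sum_{|j|>m}\pi_j\le q^m\le e^{-2m/(3b)}.\tag{14}$$

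Let $(\mathcal Ly)_k=y_{k+1}-2y_k+y_{k-1}$. Since $q+1/q-2=b^{-2}$, direct substitution gives $(I-b^2\mathcal L)P_b=I$. Convolutions commute, and $I-b^2\mathcal L=\frac34I+\frac14(I-4b^2\mathcal L)$. It follows that

$$P_{2b}=\big(\tfrac14I+\tfrac34P_{2b}\big)P_b.\tag{15}$$

**Lemma 2 (minimum-consensus).** *Let $\hat\eta_0,\hat\eta_1,\ldots$ be positive. Let $v(0)$ be bounded and*

$$v(i)=Wv(i-1)-\hat\eta_i\big(\nabla F(v(i-1))+r(i)\big),\qquad\|r(i)\|_\infty\le Z.$$

*Define*

$$e_k(i)=F(v_k(i))+\frac{\|v_{k+1}(i)-v_k(i)\|^2}{8\hat\eta_i}-3Z^2\sum_{j=1}^i\hat\eta_j.$$

*If $b\ge20$ is an integer and $(1+25/b^2)\hat\eta_{j-1}\le\hat\eta_j\le1/b$ for $i<j\le i+b$, then for all $x\in\mathbb Z$*

$$(P_be(i+b))_x\le\min_{|y-x|\le1}(P_be(i))_y.$$

*Proof:* Fix $y$ with $|y-x|\le1$ and write $\pi^x_k=\pi_{k-x}$. Consider the weights $(1-j/b)\pi^y+(j/b)\pi^x$ for $0\le j\le b$. Two consecutive weights $\phi,\psi$ satisfy $\psi_k-\phi_k=J_{k-1}-J_k$, where $J=\pi^y/b$ if $x=y+1$, $J=-\pi^x/b$ if $x=y-1$, and $J=0$ if $x=y$.

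Adjacent entries of $\pi$ have ratio at most $1/q$, and $\psi_k$ lies between $\pi_k^x$ and $\pi_k^y$. Therefore

$$\psi_{k\pm1}\le\frac{\psi_k}q,\qquad|J_k|\le\frac{\psi_k}{qb},\qquad|\psi_k-\phi_k|\le\frac{1/q-1}{b}\psi_k.$$

By (14), Lemma 1 applies with $\gamma=1.1/b$, for which $20\gamma^2\le25/b^2$. Apply it in each of the $b$ rounds. ∎

### S3. Non-IID data

Call the losses *balanced at scale $b$* on a set $U\subseteq\mathbb Z$ if every interval $I\subseteq U$ of at most $b$ positions satisfies

$$\sup_{x\in\mathcal X}\Big\|\sum_{k\in I}\big(\nabla F_k(x)-\nabla F(x)\big)\Big\|\le b^{2/3}.\tag{16}$$

**Lemma 3.** *There is an absolute constant $C_0$ such that, for every integer $b\ge C_0n^4$, randomly ordered losses are balanced at scale $b$ on $[-b^3,b^3]$ with probability at least $1-1/(2b)$.*

*Proof:* There are at most $3b^4$ intervals to consider. Complete periods contribute zero to the sum in (16). The remaining terms form a sample without replacement of at most $b$ clients.

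The sum is $2b$-Lipschitz in $x$. Take a $1/(4b)$-net of $\mathcal X$ with at most $(5b)^n$ points, and a $\frac12$-net of the unit sphere with at most $5^n$ points. If (16) fails, then at some point of the first net, the sum has inner product greater than $b^{2/3}/4$ with some vector of the second. By Hoeffding's inequality, the failure probability is at most

$$3b^4(25b)^n\exp(-b^{1/3}/32).$$

This is at most $1/(2b)$ when $b\ge C_0n^4$ and $C_0$ is large. ∎

Given a solution $w$ of (1) and a round $t_0$, define its *companion* $v$ by

$$v(t_0)=w(t_0),\qquad v(t+1)=Wv(t)-\eta_t\nabla F(w(t)).\tag{17}$$

The companion is used only in the analysis.

**Lemma 4.** *Suppose the losses are balanced at scale $\sigma$ on $\mathbb Z$. A companion started at any round of a cycle at scale $\sigma$ satisfies, until the end of that cycle,*

$$\|v-w\|_\infty\le Z:=2\Lambda^2\sigma^{-1/6}\le1/\Lambda.$$

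*If all $F_k$ equal $F$, we may take $Z=0$.*

*Proof:* Take $t_0=0$ and put $\xi_k(t)=\nabla F_k(w_k(t))-\nabla F(w_k(t))$. Then $\|\xi(t)\|_\infty\le2$ and

$$v(t)-w(t)=\sum_{j<t}\eta_jW^{t-1-j}\xi(j).$$

Let $m=\lceil\sigma^{5/6}\rceil$ and $\bar\xi_k=\frac1m\sum_{i=0}^{m-1}\xi_{k+i}$. Each $\nabla F_k-\nabla F$ is $2$-Lipschitz. So (16) at $x=w_k(j)$, followed by (9), gives

$$\|\bar\xi(j)\|_\infty\le\sigma^{-1/6}+m\|\partial w(j)\|_\infty\le\sigma^{-1/6}+m\Big(\frac2{\sqrt{j+1}}+4\bar\eta\sqrt{\bar T}\Big).$$

Since $W$ commutes with shifts, (8) gives

$$\|W^i(\xi-\bar\xi)\|_\infty\le\frac m2\|\partial W^i\xi\|_\infty\le\frac{2m}{\sqrt{i+1}}.$$

Sum over at most $\bar T$ rounds, and use $m\le2\sigma^{5/6}$ and $\sqrt{\bar T}\ge8\sigma$:

$$\|v-w\|_\infty\le\Lambda\Big(\sigma^{-1/6}+\frac{4m(2+\Lambda)}{\sqrt{\bar T}}\Big)\le\Lambda(3+\Lambda)\sigma^{-1/6}\le Z.$$

The bound $Z\le1/\Lambda$ follows from $\sigma\ge\Lambda^{19}$ and $\Lambda\ge64$. For equal losses, $\xi=0$. ∎

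Consequently, the companion obeys $v^+=Wv-\eta(\nabla F(v)+r)$ with $\|r\|_\infty\le Z$.

### S4. One cycle

In this section we consider a cycle at scale $\sigma$, with losses balanced at scale $\sigma$ on $\mathbb Z$.

**Lemma 5 (warm-up).** *Suppose that $F(w_k)\le\theta$ for $|k|\le2A\sigma$ at the end of the descent phase. Then at the end of the cycle*

$$\big(P_{2^N\sigma}F(w)\big)_x\le\theta+3\varepsilon\qquad\text{for }|x|\le3A2^N\sigma.$$

*Proof:* Apply (9) to the last $1/h$ rounds of descent. It gives $\|\partial w\|_\infty\le6\sqrt h$ at the start of warm-up. Start a companion there, and define $e(i)$ as in Lemma 2 with the rates (2), including $\hat\eta_0=5h/\varepsilon$.

Then $e_k(0)\le F(w_k)+\varepsilon$. This is at most $\theta+\varepsilon$ for $|k|\le2A\sigma$, and at most $\theta+\varepsilon+1$ everywhere.

Divide the warm-up into stages $j=0,\ldots,N$, and put $b_j=2^j\sigma$. Stage $j$ consists of the $3Ab_j^2$ rounds $i$ with $Ab_j^2<A\sigma^2+i\le4Ab_j^2$. In these rounds, $\hat\eta_i\le1/b_j$ and

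$$\frac{\hat\eta_i}{\hat\eta_{i-1}}=\Big(1+\frac1{A\sigma^2+i-1}\Big)^{100A}\ge1+\frac{25}{b_j^2}.$$

So Lemma 2 applies with $b=b_j$ throughout stage $j$.

We claim that at the start of stage $j$,

$$\sup_x(P_{b_j}e)_x\le\theta+\varepsilon+1,\qquad(P_{b_j}e)_0\le\theta+\varepsilon+(j+1)\exp(-A).\tag{18}$$

For $j=0$, this follows from the bounds on $e(0)$ and (14). Suppose it holds for $j$, and apply Lemma 2 successively $3Ab_j$ times. At the end of the stage, the first bound still holds, and the second holds at every position $|x|\le3Ab_j$.

By (15), each value of $P_{2b_j}e$ is an average of values of $P_{b_j}e$. In the average centered at $0$, positions outside $[-3Ab_j,3Ab_j]$ have total weight at most $\exp(-A)$, by (14). This proves (18) for $j+1$.

Since $(N+1)\exp(-A)\le\varepsilon$, after stage $N$ we have $(P_{b_N}e)_x\le\theta+2\varepsilon$ for $|x|\le3Ab_N$. Finally, smoothness and Lemma 4 give

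$$F(w_k)\le F(v_k)+2Z\le e_k+3\Lambda Z^2+2Z\le e_k+5/\Lambda\le e_k+\varepsilon.\qquad∎$$

Under Assumption 2 we have $\nabla F(w^*)=0$, because otherwise $w^*-\nabla F(w^*)\in\mathcal X$ would have a smaller loss. Expanding the square and using local strong convexity gives

$$\|x-\eta\nabla F(x)-w^*\|\le(1-\eta\mu/2)\|x-w^*\|\quad\text{if }\|x-w^*\|\le\mu,\ 0\le\eta\le\mu.\tag{19}$$

**Lemma 6 (descent).** *Count rounds from the start of the cycle, and start the companion $v$ there.*

*(a) If two solutions agree initially on $|k|\le4A\sigma$, then at the end of descent they differ by at most $\varepsilon$ on $|k|\le2A\sigma$.*

*(b) If $\|w(0)-a\|_\infty\le\rho$ and $s\le\tau$, then both $v(s/h)$ and $w(s/h)$ are within $e^s(\rho+Z)$ of $a^{[s]}$ at every position.*

*(c) Let Assumption 2 hold, with $\tau$ and $\varepsilon$ as in Theorem 1. If $\|v(t)-w^*\|_\infty\le\mu$ for some $t\le\tau/(2h)$, then $\|w-w^*\|_\infty\le\varepsilon$ at the end of descent.*

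*Proof:* (a) The distances $\delta_k(t)$ between the two solutions satisfy $\delta(t+1)\le(W+hI)\delta(t)$ entrywise. Initially they are at most $1$ and vanish on $|k|\le4A\sigma$. The matrix $(W+hI)/(1+h)$ describes a symmetric random walk with steps in $\{-1,0,1\}$. After $\sigma^2/\tau$ rounds, Hoeffding's inequality gives, for $|k|\le2A\sigma$,

$$\delta_k\le e^\tau\cdot2e^{-2A^2\tau}\le e^{-A}\le\varepsilon.$$

(b) Let $y_t$ be the supremum distance between $v(t)$ and the $t$-th centralized iterate. By (17) and Lemma 4, $y_{t+1}\le y_t+h(y_t+Z)$. Hence $y_t+Z\le e^{ht}(\rho+Z)$.

(c) Here both $h$ and $Z$ are at most $1/\Lambda\le\varepsilon\mu^2/10$. Put $y_t=\|v(t)-w^*\|_\infty$. Write the companion's update as in (7), and apply (19) with $\eta=2h$. Whenever $y_t\le\mu$, this gives

$$y_{t+1}\le(1-h\mu/2)y_t+hZ\le\mu.$$

At least $\tau/(2h)$ rounds of descent remain. At its end, therefore,

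$$\|w-w^*\|_\infty\le\mu e^{-\mu\tau/4}+2Z/\mu+Z\le\varepsilon,$$

because $\mu\le\frac12$ and $\mu\tau/4\ge\sqrt\tau/4\ge4\ln\tau$. ∎

### S5. Proof of Theorem 2

We have $N=O(\ln M)$, $A=O(\ln(\varepsilon^{-1}\ln4M))$ and $\Lambda\le\tau^2e^{O(AN)}$. For large $C$, condition (4) therefore ensures

$$\sigma\ge\max\{e^{6\tau}\Lambda^{19},\,C_0n^4\}.$$

Hence $e^\tau Z\le1/\Lambda\le\varepsilon$. For equal losses we need only $\sigma\ge\Lambda^{19}$, since then $Z=0$ and balance is automatic.

Since $3M\le2^N<6M$, the choice of $\sigma$ gives

$$K\le18AM\sigma\le6A2^N\sigma,\qquad T\le144AM^2\sigma^2\le K^2.$$

In particular, $K\le\sigma^2$. By periodicity, balance on $[-\sigma^3,\sigma^3]$ then implies balance on $\mathbb Z$. By Lemma 3, it holds with probability at least $1-1/\sigma$. We work on this event.

An arc of $\lfloor K/M\rfloor$ clients has at least $9A\sigma$ positions. Suppose it starts at $a$, and translate it so that it contains $|k|\le4A\sigma$. Compare $w$ with the solution that starts at $a$ everywhere. Lemma 6(a) and Lemma 6(b), with $\rho=0$, show that after descent

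$$F(w_k)\le F(a^{[\tau]})+2\varepsilon\qquad\text{for }|k|\le2A\sigma.$$

By Lemma 5, $(P_{2^N\sigma}F(w(T)))_x\le F(a^{[\tau]})+5\varepsilon$ on an interval containing a complete period. Convolution with a probability vector preserves the mean of a periodic sequence. Averaging over this period gives (5). ∎

### S6. Proof of Theorem 1

Here $A\le4\ln\tau+3\le\tau/10^4$ and $\Lambda\le\tau^{O(1)}$. For large $C$ we have $\sigma\ge\max\{e^{6s}\Lambda^{19},C_0n^4\}$, so $e^sZ\le1/\Lambda\le\mu/4$. For equal losses, $\sigma\ge\Lambda^{19}$ is again enough.

Center the distinguished group at position $0$. Cycle $j\ge0$ has scale $\sigma_j=2^j\sigma$ and starts at round $t_j=(4^j-1)\Gamma$. Its learning rates lie between $\tau^2/\sigma_j^2$ and $\Lambda/(3\cdot4^j\Gamma)$. Since $\Gamma\ge\sigma^2$,

$$\frac1{t+\Gamma}\le\eta_t\le\frac{2\Lambda}{t+\Gamma}.\tag{20}$$

By Lemma 3, with probability at least $1-\sum_j1/(2\sigma_j)=1-1/\sigma$, the losses are balanced at scale $\sigma_j$ on $[-\sigma_j^3,\sigma_j^3]$ for every $j$. We work on this event.

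*Step 1: the good region doubles in each cycle.* We prove that, for all $j\ge1$,

$$\sum_{|k|\le4A\sigma_j}\|w_k(t_j)-w^*\|^2\le\frac{250A\sigma_j\varepsilon}{\mu}.\tag{21}$$

Consider cycle $j\ge0$, assuming (21) if $j\ge1$, and write $b=\sigma_j$. During this cycle, replace $F_k$ by $F$ for $|k|>b^3$. Information travels one position per round, and $8Ab+64Ab^2\le b^3$. So the replacement does not affect the models at $|k|\le8Ab$ at the end of the cycle. The modified losses are balanced at scale $b$ on $\mathbb Z$, and Section S4 applies.

Let $\tilde w$ be the solution that starts the cycle equal to $w$ on $|k|\le4Ab$. Elsewhere, let it start at $a$ if $j=0$, and at $w^*$ if $j\ge1$. Let $\tilde v$ be its companion, and count rounds from the start of the cycle. We check the hypothesis of Lemma 6(c).

If $j=0$, Lemma 6(b) gives

$$\|\tilde v(s/h)-w^*\|_\infty\le\mu/4+e^sZ+\mu/2\le\mu.$$

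If $j\ge1$, put $h=\tau^2/b^2$ and $i=\lfloor\mu/(2h)\rfloor$. The entries of $W^i$ are at most $\sqrt{2h/\mu}$. Jensen's inequality and (21) give

$$\|W^i(\tilde w(0)-w^*)\|_\infty^2\le\sqrt{\frac{2h}\mu}\cdot\frac{250Ab\varepsilon}\mu\le354A\tau^{-3}\mu^{-3/2}\le\frac{\mu^2}4.$$

By (17), $\|\tilde v(i)-w^*\|_\infty\le\mu/2+ih\le\mu$.

In both cases, Lemma 6(c) applies to $\tilde w$. With Lemma 6(a), it shows that $F(w_k)\le F(w^*)+2\varepsilon$ for $|k|\le2Ab$ after descent. Lemma 5 then gives, at the end of the cycle,

$$\big(P_{4b}(F(w)-F(w^*))\big)_x\le5\varepsilon\qquad\text{for }|x|\le12Ab.$$

Sum over these at most $25Ab$ values of $x$. All terms $F(w_k)-F(w^*)$ are nonnegative. By (14), each $k$ with $|k|\le8Ab$ receives total weight at least $1-e^{-2A/3}\ge\frac12$. Hence

$$\sum_{|k|\le8Ab}\big(F(w_k)-F(w^*)\big)\le250Ab\varepsilon.$$

Assumption 2 turns this into (21) for $j+1$.

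*Step 2: consensus.* Let $o(t)=\operatorname{osc}w(t)$. On the ring, $o(t)\le\frac K2\|\partial w(t)\|_\infty$. Applying (9) with $i=4K^2$, and using (20), we get for $t>4K^2$

$$o(t)\le\tfrac12o(t-4K^2)+\frac{8\Lambda K^2}{t-4K^2}.$$

It follows that

$$o(t)\le64\Lambda K^2/t\qquad(t\ge1).\tag{22}$$

Indeed, (22) is trivial for $t\le32K^2$. For larger $t$ we have $t-4K^2\ge7t/8$, and the induction closes because $\frac87(32+8)\le64$.

*Step 3: the average model.* Let $\bar w$ be the average over the ring, and put $x(t)=\|\bar w(t)-w^*\|$. The average of the $\nabla F_k(w_k)$ differs from $\nabla F(\bar w)$ by at most $o(t)$.

For $j\ge1$, set $\beta_j=128\Lambda K^2/(\mu t_j)$. During cycle $j$, (19) and (22) give

$$x(t+1)\le\Big(1-\frac{\eta_t\mu}2\Big)x(t)+\frac{\eta_t\mu}2\beta_j\qquad\text{whenever }x(t)\le\mu.\tag{23}$$

Since $t_1\le64A\sigma^2\le K^2$, we have $\beta_1>\mu$. Also $t_{j+1}\le5t_j$, so $\beta_j\le5\beta_{j+1}$. Let $j_0\ge2$ be the first index with $\beta_{j_0}\le\mu$. Then $\beta_{j_0}>\mu/5$.

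Moreover, $128\Lambda K^2\le t_{j_0}\le64A\sigma_{j_0}^2$, so $\sigma_{j_0}\ge K$. The sum in (21) for $j_0$ therefore contains at least $4A\sigma_{j_0}/K$ complete periods. By Jensen's inequality,

$$x(t_{j_0})^2\le63\varepsilon/\mu\le\mu^2.$$

Thus $x(t_j)\le\min\{\mu,8\beta_j\}$ holds for $j=j_0$. If it holds for some $j\ge j_0$, then (23) preserves this bound throughout cycle $j$. The learning rates in a cycle sum to at least $\tau$, and $e^{-\mu\tau/2}\le1/16$. Therefore

$$x(t_{j+1})\le\beta_j+x(t_j)/16\le1.5\beta_j\le8\beta_{j+1},$$

and the bound holds for $j+1$.

For $t$ in a cycle $j\ge j_0$, we conclude that

$$\|w_k(t)-w^*\|\le x(t)+o(t)\le9\beta_j\le\frac{5760\Lambda K^2}{\mu^2t}.$$

For $1\le t<t_{j_0}$, the final bound is trivial, because $t_{j_0}<640\Lambda K^2/\mu^2$ and $\mathcal X$ has diameter $1$. Since $5760\Lambda/\mu^2\le\tau^C$, this proves (3). ∎

### S7. Proof of Theorem 3

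The derivative of (6) is $c$-Lipschitz with $c=32\mu\le1$. Let $D(t)$ be the root mean square of $w_k(t)-\bar w(t)$. Then

$$D(t+1)\le(\lambda+c\eta_t)D(t).$$

While $\bar w(t)\ge\frac14$, we have $F'(\bar w(t))=0$, and hence $|\bar w(t+1)-\bar w(t)|\le c\eta_tD(t)$. Put

$$B=\sum_{t\ge0}c\eta_t\prod_{j<t}(\lambda+c\eta_j).$$

In both cases of the theorem, $B<\infty$ and $D(t)\to0$. If $\bar w(0)-BD(0)\ge\frac14$, induction shows that $\bar w(t)$ stays on the plateau and has summable increments. All clients then converge to one point of the plateau.

In case (a), $c\le(1-\lambda)/4$, so $B\le c/(1-\lambda-c)\le\frac13$. Also $D(0)\le\frac12$, and $\frac5{12}-\frac16=\frac14$.

In case (b), $B$ is at most its value at $c=1$, which is finite and depends only on $\lambda$ and the schedule. Also $\bar w(0)\ge1-\phi$ and $D(0)\le\sqrt\phi$. The required inequality holds for all sufficiently small $\phi$. ∎
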